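# Sampled Tensor Decomposition for Fast Parsing with Any Latent-Variable PCFG

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately one can parse with a latent-variable PCFG whose tensors are replaced by short sums of rank-one terms. The bound of Cohen and Collins requires the decomposition error to be exponentially small in the sentence length. We first replace it with a bound that is linear in the decomposition error and in the mean sentence length, and is tight up to a constant. We then remove the hypothesis on the decomposition error altogether, by sampling the rank-one terms during parsing. For every grammar with $m$ latent states, this gives marginals with small relative error, on average over the grammar's sentences, in time proportional to $m^{4/3}$ instead of $m^3$. No fixed low-rank decomposition has such a guarantee, and the exponent $4/3$ is optimal for parsers that access the tensors through partial sums and conditional samples.

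## 1 Introduction

Refining the non-terminals of a grammar with hidden states is a well-established route to accurate parsing [12, 14]. The resulting models, latent-variable PCFGs (L-PCFGs), are expensive to use. With $m$ hidden states, each binary rule is a tensor with $m^3$ entries, and the inside-outside algorithm reads all of them.

Cohen and Collins [4] proposed replacing each tensor by a low-rank approximation. Their main theorem shows that if each approximation has Frobenius error at most $\gamma$, then the marginals have small additive error on sentences of length $\mathcal O(\log(1/\gamma))$. This leaves three gaps. The admissible sentences are very short. An additive error says little about the parser, because sentence probabilities are themselves tiny. Finally, a given grammar may have no accurate low-rank approximation.

Later analyses also assume that the grammar is compressible. Cohen, Satta and Collins [5] prove a bound for ordinary PCFGs with small decomposition error. Rabusseau, Balle and Cohen [15] truncate weighted tree automata, with a guarantee for trees of size logarithmic in the reciprocal of the largest discarded singular value. Other work builds low rank into the model [3, 18].

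Sampling methods avoid this assumption. The closest to ours is the randomized inside algorithm of Fu, Cunningham and Lapata [8], which keeps the leading states and importance-samples the rest. It is unbiased, but its accuracy depends on the quality of a supplied proposal distribution. Stochastic belief propagation [13] samples from precomputed tables in pairwise models, with an error bound on trees that can grow exponentially with the diameter. Divide-and-conquer sequential Monte Carlo [11] also propagates samples up a tree. We know of no earlier guarantee that covers all L-PCFGs with a running time subquadratic in $m$ and polynomial in the sentence length.

In this paper we address all three gaps. Theorem 4.2 gives the tight bound for fixed tensors, including a bound on relative error with no limit on sentence length. Our main result, Theorem 5.3, makes no assumption on the tensors. For a grammar with non-terminal set $\mathcal N$ and sentences of at most $M$ words, it achieves root-mean-square relative error $\epsilon$ in time

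$$\mathcal O\big((|\mathcal N|m)^{4/3}M^3/\epsilon^2\big)$$

per sentence, after the grammar has been preprocessed once.

Notation and background occupy §2–3. We treat fixed decompositions in §4 and sampled decompositions in §5, each with lower bounds, and close in §6.

## 2 Notation

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, $e_i$ for the $i$th coordinate vector, and $|x|$ for the length of a string $x$. Inequalities between vectors hold coordinatewise.

**Definition 1.** *A third-order tensor $C$ acts on vectors $y,z$ by $[C(y,z)]_s=\sum_{u,v}C_{suv}y_uz_v$. Its Frobenius norm is $\|C\|_F=(\sum C_{suv}^2)^{1/2}$. It has rank at most $r$ if it is a sum of $r$ outer products of three vectors. Such a sum is called a CP decomposition.*

Running times count arithmetic operations, table look-ups and uniform random draws at unit cost. We use the alias method [16]: after $\mathcal O(n)$ preprocessing, a distribution on $n$ points can be sampled in $\mathcal O(1)$ time.

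## 3 Latent-Variable Parsing

This section fixes the model, the parser and the measure of error.

### 3.1 Latent-Variable PCFGs

We use the model of [4]. The non-terminals $\mathcal N$ are divided into in-terminals and pre-terminals. A *state* is a pair $a(h)$ with $a\in\mathcal N$ and $h\in[m]$, so there are $K=|\mathcal N|m$ states. A state is *binary* if $a$ is an in-terminal. The parameters are the following:

- A distribution $\pi$ on binary states, from which the root is drawn.
- For each binary state $s$, a distribution $(T_{suv})_{u,v}$ on pairs of children. We set $T_{suv}=0$ for other $s$. The block of $T$ with non-terminals $a,b,c$ is $T^{a\to b\,c}\in\mathbb R^{m\times m\times m}$.
- For each pre-terminal state $s$, a distribution $(Q^w_s)_w$ on a finite set of words. We set $Q_s^w=0$ for binary $s$.

Expanding every node independently produces a random *full tree*. Erasing its hidden values gives a *skeletal tree*. We write $\mathcal T(x)$ for the set of skeletal trees over a sentence $x$, and $p$ for the probabilities of full trees, skeletal trees and sentences.

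A tree with $N$ words has $N-1$ binary nodes. Let $\nu$ be the number of binary nodes in the random tree, which may be infinite, and put

$$L_M=\mathbb E\min\{\nu,M-1\},\qquad L_\infty=\mathbb E\,\nu .$$

Thus $L_M<M$, and $L_M$ is at most the mean sentence length.

### 3.2 Tensor Formulation for Inside-Outside

Fix $x=x_1\dots x_N$. The inside term $\alpha^{i,j}_s$ is the probability that $s$ derives $x_i\dots x_j$. A *context* is a finite full tree with one node, the hole, left unexpanded. Its weight is the product of its root and rule probabilities. The outside term $\beta_s^{i,j}$ is the total weight of the contexts with hole $s$, with $x_1\dots x_{i-1}$ to the left of the hole and $x_{j+1}\dots x_N$ to the right. We have [4, 6]

$$\alpha^{i,i}=Q^{x_i},\qquad \alpha^{i,j}=\sum_{k=i}^{j-1}T(\alpha^{i,k},\alpha^{k+1,j}).$$

The outside pass starts from $\beta^{1,N}=\pi$ and visits spans from longest to shortest. For each split $k$, the entry $T_{suv}$ adds $\beta^{i,j}_sT_{suv}\alpha_v^{k+1,j}$ to $\beta_u^{i,k}$, and adds $\beta^{i,j}_sT_{suv}\alpha_u^{i,k}$ to $\beta_v^{k+1,j}$. The marginals are

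$$\mu(a,i,j)=\sum_{\tau\in\mathcal T(x):(a,i,j)\in\tau}p(\tau)=\sum_h\alpha^{i,j}_{a(h)}\beta^{i,j}_{a(h)}.$$

The parser of Goodman [9] returns a tree $\tau^*$ maximizing

$$\mathrm{acc}(\tau)=\frac{1}{(2N-1)\,p(x)}\sum_{(a,i,j)\in\tau}\mu(a,i,j),$$

which is the posterior expected fraction of correct constituents.

These recursions use only distributivity. They remain valid when $T$ is replaced by other real tensors, even a different one for each $(i,k,j)$. We denote the resulting weights, marginals and parse by $\hat p$, $\hat\mu$ and $\hat\tau$. The *loss* on $x$ is $\mathrm{acc}(\tau^*)-\mathrm{acc}(\hat\tau)\in[0,1]$, where both accuracies are computed under the true model.

**Definition 2.** *For $p(x)>0$ and possibly random weights $\hat p$, the relative error is*

$$\mathrm{err}(x)=\frac1{p(x)}\sup_f\ \mathbb E\,\Big\|\sum_{\tau\in\mathcal T(x)}(\hat p(\tau)-p(\tau))f(\tau)\Big\|_2 ,$$

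*where $f$ ranges over non-random maps from $\mathcal T(x)$ to the unit ball of a Euclidean space.*

For deterministic weights, this equals $\sum_\tau|\hat p(\tau)-p(\tau)|/p(x)$.

**Lemma 3.1.** *Each of $\mathbb E|\hat p(\tau)-p(\tau)|$ and $\mathbb E|\hat\mu(a,i,j)-\mu(a,i,j)|$ is at most $p(x)\,\mathrm{err}(x)$. The expected loss on $x$ is at most $\sqrt2\,\mathrm{err}(x)$.*

*Proof.* For the first claim, let $f$ be an indicator function. For the second, let $f(\tau)$ be the indicator vector of the constituents of $\tau$, divided by $\sqrt{2N-1}$. Put $F=\sum_\tau p(\tau)f(\tau)$ and $\hat F=\sum_\tau\hat p(\tau)f(\tau)$. Since $\hat\tau$ maximizes $\langle f(\tau),\hat F\rangle$, the loss multiplied by $p(x)$ is

$$\langle f(\tau^*)-f(\hat\tau),F\rangle\le\langle f(\tau^*)-f(\hat\tau),F-\hat F\rangle\le\sqrt2\,\|F-\hat F\|_2.\qquad\square$$

## 4 Fixed Tensor Decomposition

In this section each $T^{a\to b\,c}$ is replaced once and for all by a tensor $\hat T^{a\to b\,c}$, which may have negative entries. As in [4], let

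$$\gamma=\max_{a\to b\,c}\|T^{a\to b\,c}-\hat T^{a\to b\,c}\|_F .$$

Let $\rho\le|\mathcal N|^2$ be the largest number of altered rules with a common left-hand side. Put $\eta=\rho m\gamma$ and $E=\hat T-T$. For a fixed parent state $s$, the Cauchy-Schwarz inequality bounds the sum of $|E_{suv}|$ within one block by $m\gamma$. Hence $\sum_{u,v}|E_{suv}|\le\eta$.

### 4.1 Propagation of Errors

We track errors in the $\ell_1$ norm, as is done in the analysis of spectral learning [6, 10]. The first item of the theorem below is a direct use of that technique. The other two sum over all tree shapes and bring in the distribution of sentence lengths.

**Lemma 4.1.** *Under $\hat T$, the ways of completing a partial derivation with at most $n$ further binary rules have total absolute weight at most $(1+\eta)^n$.*

*Proof.* For each $s$, the weights $|\hat T_{suv}|/(1+\eta)$ sum to at most one. Together with $Q$, they define a random derivation that may abort. Distinct completions are disjoint events, so their rescaled weights sum to at most one. Undoing the rescaling multiplies each weight by at most $(1+\eta)^n$. $\square$

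**Theorem 4.2.** *For every L-PCFG and all real tensors $\hat T^{a\to b\,c}$:*

1. *Every skeletal tree with $N$ words satisfies $|p(\tau)-\hat p(\tau)|\le(1+m\gamma)^{N-1}-1$.*
2. *For every integer $M\ge2$,*
$$\sum_{|x|\le M}\ \sum_{\tau\in\mathcal T(x)}|p(\tau)-\hat p(\tau)|\le\eta L_M(1+\eta)^{M-2}.$$
*In particular, if $2\eta M\le\epsilon\le1$, then $|\mu(a,i,j)-\hat\mu(a,i,j)|\le\epsilon$ on all sentences of at most $M$ words.*
3. *If $L_\infty<\infty$, then $\sum_{x:p(x)>0}p(x)\min\{1,\mathrm{err}(x)\}\le4\eta L_\infty$. The expected loss, over sentences of all lengths, is at most $6\eta L_\infty$.*

*Proof.* For the first item, expand $\hat T=T+E$ at each binary node. Consider the term that uses $E$ at a given set of $n$ nodes. Taking absolute values and summing out the hidden values from the leaves upward bounds it by $(m\gamma)^n$. The claim follows by summing over non-empty sets of nodes.

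For the second item, it suffices to bound the corresponding sum over full trees. List the binary rules of a full tree as $r_1,\dots,r_n$, in the order of the leftmost derivation. Then

$$\prod_{i}\hat T_{r_i}-\prod_iT_{r_i}=\sum_{t=1}^n\Big(\prod_{i<t}T_{r_i}\Big)E_{r_t}\Big(\prod_{i>t}\hat T_{r_i}\Big).$$

Multiply by the root and word probabilities, fix $t$, and sum the absolute value of the $t$th term over all trees with $t\le n\le M-1$. By Lemma 4.1, the part of the derivation after $r_t$ contributes at most $(1+\eta)^{M-1-t}$. The choice of $r_t$ contributes at most $\eta$. The part before $r_t$ uses the true parameters, and contributes $\Pr[\nu\ge t]$. Since $\sum_{t=1}^{M-1}\Pr[\nu\ge t]=L_M$, the bound follows. When $2\eta M\le\epsilon\le1$, it is at most $e^{1/2}\epsilon/2\le\epsilon$.

For the third item, we may assume $0<\eta\le1$, since $L_\infty\ge1$. Take $M=\lfloor1/\eta\rfloor+1$. Sentences longer than $M$ have $\nu>1/\eta$, so their total probability is at most $\eta L_\infty$. By the second item, the other sentences contribute at most $e\eta L_\infty$. Finally, the loss on $x$ is at most $\sqrt2\min\{1,\mathrm{err}(x)\}$ by Lemma 3.1. $\square$

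For comparison, the hypotheses of Theorem 4.2 in [4] force $m\gamma\le\epsilon(2m)^{-d}$ for a tree of depth $d$, and $m\gamma\le\epsilon(32|\mathcal N|^2m)^{-M}$ for marginals. As $N\le2^d$, the first two items imply that theorem for $m\ge2$ and $\epsilon\le1$. The admissible length grows from order $\log(1/\gamma)$ to order $1/\gamma$.

### 4.2 Limits of Fixed Decompositions

Theorem 4.2 cannot be improved by more than a constant, even when $\hat T$ is an optimal least squares decomposition.

**Proposition 4.3.** *Let $m\ge2$, $k,d\ge1$, $M=2^{d+1}$ and $0<\eta\le1/2$. There is an L-PCFG with $k+d+2$ non-terminals that generates a single sentence, of length $M$, with the following property. Its best rank-one approximations have $\rho=k^2$ and $\rho m\gamma=\eta$, and they change a marginal by at least $\frac18\min\{1,\eta M\}$. For $k=1$, they change the probability of one skeletal tree by the same amount.*

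*Proof.* Take in-terminals $S_0,\dots,S_d$, pre-terminals $B_0,\dots,B_k$ and one word. The root is $S_d(1)$. The rules $S_i(h)\to S_{i-1}(1)\,S_{i-1}(1)$ for $i\ge1$, and $S_0(h)\to B_0(1)\,B_0(1)$ for $h\neq1$, have probability one. Their tensors have rank one. Put $\theta=\eta(m-1)/m$ and $y=(\mathbf 1-e_1)/(m-1)$. For $i,j\in[k]$, let

$$T^{S_0\to B_iB_j}=k^{-2}\big((1-\theta)\,e_1\otimes e_1\otimes e_1+\theta\,e_1\otimes y\otimes y\big).$$

Flattened along its last index, this tensor has singular values $k^{-2}(1-\theta)>k^{-2}\theta/(m-1)$. By the Eckart-Young theorem, its best rank-one approximation is its first term. Hence $\gamma=\eta/(k^2m)$.

Every tree has $M/2$ nodes labeled $S_0(1)$. The root marginal therefore falls from $1$ to $(1-\theta)^{M/2}\le e^{-\eta M/4}$, and $1-e^{-z}\ge\frac12\min\{1,z\}$ for $z\ge0$. For $k=1$, only one skeletal tree has non-zero weight. $\square$

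There is a second obstacle. Rank $m^2$ always gives an exact decomposition but saves no time, and some grammars need rank of this order for any useful accuracy.

**Proposition 4.4.** *For every large even $m$, there is an L-PCFG with four non-terminals and three-word sentences on which any fixed tensors of rank at most $m^2/1000$ give $\mathrm{err}(x)\ge1$ with probability at least $1/4$.*

*Proof.* We count sign patterns, in the manner of [2]. The tool is Warren's theorem [17] in the form given in [1]: $n$ real polynomials of degree at most $D$ in $v\le n$ variables have at most $(8eDn/v)^v$ sign patterns in $\{-,0,+\}^n$.

Call $\sigma:[m]^3\to\{0,1\}$ *balanced* if each $\sigma(i,\cdot,\cdot)$ takes both values equally often. There are at least $2^{m^3}/(m^2+1)^m$ balanced maps. Given one, take root $S(1)$ and the following rules:

- $S(h)\to P(i)\,A_b(i)$ with probability $1/(2m)$, for $i\in[m]$ and $b\in\{0,1\}$.
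- $A_b(i)\to P(j)\,P(k)$ with probability $2/m^2$, whenever $\sigma(i,j,k)=b$.
- $P(i)\to i$ with probability one.

Let $\tau_b$ be the skeletal tree of this form over the sentence $x=ijk$ that uses $A_b$. The sentence has probability $m^{-3}$, all of it on $\tau_{\sigma(x)}$. If $\mathrm{err}(x)<1$, then $\hat p(\tau_{\sigma(x)})>\hat p(\tau_{1-\sigma(x)})$, so the sign of $\hat p(\tau_1)-\hat p(\tau_0)$ determines $\sigma(x)$.

These $m^3$ differences are polynomials of degree 6 in the $v\le0.012\,m^3$ entries of the factors of the four tensors, and the polynomials do not depend on $\sigma$. They have at most $(48em^3/v)^v\le2^{0.17m^3}$ sign patterns. A Hamming ball of radius $m^3/4$ contains at most $2^{0.82m^3}$ maps. So the conclusion fails for at most $2^{0.99m^3}$ maps, which for large $m$ is fewer than the number of balanced maps. $\square$

## 5 Sampled Tensor Decomposition

We avoid both obstacles by choosing a new decomposition at each span. It consists of $R$ scaled terms $e_s\otimes e_u\otimes e_v$, drawn after the inside vectors of the shorter spans are known. The resulting tensors need not be close to $T$ in any norm. Separating large coordinates from small ones and reweighting the samples is familiar from [8]. Our contribution is a proposal distribution that is both cheap to sample and provably adequate for every grammar.

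### 5.1 The Algorithm

Fix an integer $M\ge2$. We also allow $M=\infty$ when $L_\infty<\infty$. For a binary state $s$, let $\kappa_s$ be the total weight of all contexts with hole $s$ and at most $M-2$ words. Put $\kappa_s=0$ for other states, and define

$$W_{uv}=\sum_s\kappa_sT_{suv}.$$

**Lemma 5.1.** $\mathbf 1^\top W\mathbf 1=\sum_s\kappa_s\le L_M$.

*Proof.* The equality holds because $\sum_{u,v}T_{suv}=1$ for binary $s$. The weight of a context is the probability that the random tree extends it. So $\sum_s\kappa_s$ is the expected number of binary nodes whose context is finite and has at most $M-2$ words. Such a context has at most $M-2$ binary nodes besides the hole. The node is therefore among the first $M-1$ binary nodes of the leftmost derivation, and there are at most $\min\{\nu,M-1\}$ of those. $\square$

**Preprocessing** For finite $M$, the vector $\kappa$ is computed in time polynomial in $K$ and $M$. One runs inside-outside for each length $N\le M$, with every $Q^{x_i}$ replaced by $\sum_wQ^w$, and adds up the outside terms of the two-word spans. For $M=\infty$, the entries of $\kappa$ are expected state counts, which solve a linear system.

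We then store $W$, $W\mathbf 1$ and $W^\top\mathbf 1$. For the distribution proportional to $\kappa_sT_{suv}$, we also store alias tables for $v$ given $u$, for $u$ given $v$, and for $s$ given $(u,v)$. These tables take $\mathcal O(K^3)$ time and space, once per grammar.

**Parsing** Let $\ell\ge1$. For a vector $y\ge0$, put $\bar y=\|y\|_1/\ell$. Let $y^+$ keep the coordinates of $y$ that exceed $\bar y$ and set the others to zero. Then $y^+$ has at most $\ell$ non-zero coordinates. For $y,z\ge0$,

$$y_uz_v\le y_u^+z_v^++y_u\bar z+\bar yz_v. \tag{1}$$

Indeed, the second term suffices if $z_v\le\bar z$, the third if $y_u\le\bar y$, and the first otherwise. Figure 1 uses the right-hand side as a proposal.

---

**Inputs:** A sentence $x_1\dots x_N$ with $N\le M$, the stored tables, and parameters $\ell$ and $R$.

**Algorithm:**

(Base case) Set $\hat\alpha^{i,i}=Q^{x_i}$ for all $i$.

(Inside recursion) For each span $i<j$, in order of increasing length:

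1. For $i\le k<j$, write $y=\hat\alpha^{i,k}$ and $z=\hat\alpha^{k+1,j}$, and define
$$g(k,s,u,v)=\kappa_sT_{suv}\,(y_u^+z_v^++y_u\bar z+\bar yz_v).$$
Let $G$ be the sum of $g$ over all four arguments.
2. Start from $\hat T^{i,k,j}=0$ for all $k$. If $G>0$, draw $R$ independent samples from $g/G$. For each sample $\omega=(k,s,u,v)$, add to $\hat T^{i,k,j}$ the rank-one term
$$\frac{G\,T_{suv}}{R\,g(\omega)}\;e_s\otimes e_u\otimes e_v .$$
3. Set $\hat\alpha^{i,j}=\sum_k\hat T^{i,k,j}(\hat\alpha^{i,k},\hat\alpha^{k+1,j})$.

(Outside recursion and marginals) Proceed as in §3.2, using the same tensors $\hat T^{i,k,j}$.

Figure 1: Inside-outside with sampled decompositions. Each tensor is stored as a list of terms.

---

The function $g$ is never tabulated. For a given $k$, its three parts have masses

$$(y^+)^\top Wz^+,\qquad \bar z\;y^\top W\mathbf 1,\qquad \bar y\;\mathbf 1^\top Wz. \tag{2}$$

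A draw first selects a split and a part in proportion to these masses. In the first part, we draw $(u,v)$ from an alias table on at most $\ell^2$ pairs. In the second, we draw $u$ in proportion to $y_u[W\mathbf 1]_u$, and then $v$ from the stored table. The third part is symmetric to the second. In all cases $s$ then comes from the stored table for $(u,v)$.

The set-up costs $\mathcal O(K+\ell^2)$ per split, and each sample costs $\mathcal O(1)$ in each pass. Finding $\hat\tau$ from the marginals costs $\mathcal O(N^3+N^2|\mathcal N|)$. The total time is therefore

$$\mathcal O\big(N^3(K+\ell^2)+N^2R\big). \tag{3}$$

### 5.2 Propagation of Errors

We write the error as a martingale with one step per span, a standard device for particle methods [7]. The next lemma converts a first-moment bound on the local errors into a bound on the final error. It is what keeps errors from compounding with depth. We write $\mathbb E_{t-1}$ for expectation given the first $t-1$ steps.

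**Lemma 5.2.** *Let $(Z_t)_{t=0}^J$ and $(F_t)_{t=0}^J$ be bounded martingales, real and vector-valued respectively, with non-random initial values. Assume $Z_0>0$ and $\|F_t\|_2\le Z_t$. Suppose that $V_t\ge0$ is determined by the first $t-1$ steps, and that*

$$\mathbb E_{t-1}(Z_t-Z_{t-1})^2\le Z_{t-1}V_t,\qquad \mathbb E_{t-1}\|F_t-F_{t-1}\|_2^2\le Z_{t-1}V_t .$$

*Then $\mathbb E\|F_J-F_0\|_2\le3\sqrt{2Z_0B}$, where $B=\sum_t\mathbb EV_t$.*

*Proof.* Let $t^*$ be the first $t$ with $Z_t>2Z_0$, or $J$ if there is none. For $t\le t^*$ we have $Z_{t-1}\le2Z_0$. Orthogonality of martingale increments gives

$$\mathbb E\|F_{t^*}-F_0\|_2^2\le2Z_0B,\qquad\mathbb E(Z_{t^*}-Z_0)^2\le2Z_0B. \tag{4}$$

On the event $A=\{t^*<J\}$ we have $Z_{t^*}\le2(Z_{t^*}-Z_0)$. By optional stopping,

$$\mathbb E\|F_J-F_{t^*}\|_2\le\mathbb E[(Z_J+Z_{t^*})1_A]=2\,\mathbb E[Z_{t^*}1_A]\le4\,\mathbb E\max\{Z_{t^*}-Z_0,0\}.$$

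Since $Z_{t^*}-Z_0$ has mean zero, the last expression equals $2\,\mathbb E|Z_{t^*}-Z_0|$, which is at most $2\sqrt{2Z_0B}$ by Eq. 4. The same equation gives $\mathbb E\|F_{t^*}-F_0\|_2\le\sqrt{2Z_0B}$, and we add the two bounds. $\square$

We can now prove the main theorem.

**Theorem 5.3.** *For every L-PCFG, the algorithm in Figure 1 satisfies*

$$\sum_{|x|\le M,\ p(x)>0}p(x)\,\mathrm{err}(x)^2\ \le\ \frac{18\,KL_M}{R}\Big(1+\frac{2K}{\ell}\Big). \tag{5}$$

*In particular, take $\ell=K^{2/3}$ and $R=\lceil54K^{4/3}L_M/\epsilon^2\rceil$, so that the right-hand side is at most $\epsilon^2$. Then:*

- *A sentence of length $N\le M$ is parsed in time $\mathcal O\big(K^{4/3}N^2(N+L_M/\epsilon^2)\big)$.*
- *For every such sentence $x$, every $\tau\in\mathcal T(x)$ and every $(a,i,j)$,*
$$\mathbb E|\hat p(\tau)-p(\tau)|\le\epsilon\sqrt{p(x)},\qquad\mathbb E|\hat\mu(a,i,j)-\mu(a,i,j)|\le\epsilon\sqrt{p(x)}.$$
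- *The expected loss, summed over these sentences with weights $p(x)$, is at most $\sqrt2\,\epsilon$.*

*Proof.* Fix $x$ with $|x|=N\le M$ and $p(x)>0$. Fix $f$ as in Definition 2, and evaluate it on a full tree by erasing the hidden values. Number the spans with $i<j$ as $1,\dots,J$, in the order in which they are processed.

For a full tree, a subtree or a context placed over $x$, let $p_t$ be its weight when nodes on the first $t$ spans use the sampled tensors and all other binary nodes use $T$. Summing over full trees for $x$, define

$$Z_t=\sum_\tau p_t(\tau),\qquad F_t=\sum_\tau p_t(\tau)f(\tau).$$

All weights are non-negative, so $\|F_t\|_2\le Z_t$. These variables take finitely many values. We have $Z_0=p(x)$, and $F_J-F_0$ is the vector in Definition 2.

*Step 1: the error at one span.* Let span $t$ be $(i,j)$. Let $\tilde\beta_s$ be the total $p_{t-1}$-weight of the contexts counted by $\beta^{i,j}_s$. A tree has at most one node on this span. Say that it *uses* $\omega=(k,s,u,v)$ if that node has state $s$, split $k$ and children $u,v$. All shorter spans have been processed, so the trees that use $\omega$ have total $p_{t-1}$-weight

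$$\phi(\omega)=\tilde\beta_s\,T_{suv}\,\hat\alpha^{i,k}_u\,\hat\alpha^{k+1,j}_v,\qquad\text{and}\qquad\sum_\omega\phi(\omega)\le Z_{t-1}.$$

The sampled tensors vanish wherever $T$ does. Thus, if $\phi(\omega)>0$, then $s$ is binary and $\beta_s^{i,j}>0$. These contexts have at most $M-2$ words, so $\kappa_s>0$. Eq. 1 now gives

$$\phi(\omega)\le\Lambda\,g(\omega)\ \text{ for all }\omega,\qquad\text{where }\ \Lambda=\sum_{s:\kappa_s>0}\frac{\tilde\beta_s}{\kappa_s}. \tag{6}$$

If $G=0$, then $\phi=0$ and the step changes neither $F$ nor $Z$. Otherwise, let $\Phi(\omega)$ be the sum of $p_{t-1}(\tau)f(\tau)$ over the trees that use $\omega$, so that $\|\Phi(\omega)\|_2\le\phi(\omega)$. If the samples are $\omega_1,\dots,\omega_R$, then

$$F_t-F_{t-1}=\frac1R\sum_{r=1}^R\frac{G\,\Phi(\omega_r)}{g(\omega_r)}-\sum_\omega\Phi(\omega).$$

By Eq. 6, $\Phi$ vanishes wherever $g$ does. The increment therefore has conditional mean zero, and

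$$\mathbb E_{t-1}\|F_t-F_{t-1}\|_2^2\le\frac GR\sum_{\omega:g(\omega)>0}\frac{\phi(\omega)^2}{g(\omega)}\le\frac{G\Lambda}R\,Z_{t-1}.$$

The case $f\equiv1$ gives the same statements for $Z_t$. Lemma 5.2 applies with $V_t=G\Lambda/R$, which does not depend on $f$. Writing the span as a superscript, we obtain

$$p(x)\,\mathrm{err}(x)^2\le\frac{18}R\sum_{i<j}\mathbb E\big[G^{i,j}\Lambda^{i,j}\big]. \tag{7}$$

*Step 2: separating the inside from the outside.* Give each span its own independent random seed. The tensors at a span depend only on the seeds of that span and its subspans. Thus $G^{i,j}$ depends only on seeds within $(i,j)$. A node of a context for $(i,j)$, other than the hole, is either disjoint from $(i,j)$ or a proper ancestor of the hole. Ancestors have longer spans and have not yet been processed. So $\Lambda^{i,j}$ depends only on seeds of spans disjoint from $(i,j)$, and it is independent of $G^{i,j}$. For the same reason, $\hat\alpha^{i,k}$ and $\hat\alpha^{k+1,j}$ are independent.

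Given the earlier steps, the mean of $\hat T^{i,k,j}_{suv}$ is $T_{suv}$ if $g(k,s,u,v)>0$, and zero otherwise. Hence the weight $p_t$ of any fixed subtree or context is a supermartingale. It follows that $\mathbb E\hat\alpha^{i,j}\le\alpha^{i,j}$ and $\mathbb E\tilde\beta_s\le\beta_s^{i,j}$.

Define a bilinear form with non-negative coefficients,

$$H(y,z)=y^\top Wz+\frac{(y^\top W\mathbf 1)(\mathbf 1^\top z)}\ell+\frac{(\mathbf 1^\top y)(\mathbf 1^\top Wz)}\ell .$$

By Eq. 2, $G^{i,j}\le\sum_kH(\hat\alpha^{i,k},\hat\alpha^{k+1,j})$. The two independence statements then yield

$$\mathbb E\big[G^{i,j}\Lambda^{i,j}\big]\le\sum_{k=i}^{j-1}H(\alpha^{i,k},\alpha^{k+1,j})\sum_{s:\kappa_s>0}\frac{\beta_s^{i,j}}{\kappa_s}. \tag{8}$$

*Step 3: summing over sentences.* A tuple $(x,i,k,j)$ is determined by the four strings

$$x_1\dots x_{i-1},\qquad x_i\dots x_k,\qquad x_{k+1}\dots x_j,\qquad x_{j+1}\dots x_N .$$

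The outside vector depends only on the two outer strings, which together have at most $M-2$ words. Each inside vector depends only on its own inner string. All terms are non-negative, so we obtain an upper bound by letting the inner strings range freely over non-empty strings.

Summed over the outer strings, $\beta_s^{i,j}$ gives $\kappa_s$ for each binary $s$. Summed over its string, an inside vector is at most $\mathbf 1$. The sum of Eq. 8 over all sentences and spans is therefore at most

$$K\,H(\mathbf 1,\mathbf 1)=K\Big(1+\frac{2K}\ell\Big)\mathbf 1^\top W\mathbf 1\le K\Big(1+\frac{2K}\ell\Big)L_M,$$

where the inequality is Lemma 5.1. Together with Eq. 7, this proves Eq. 5.

For $\ell=K^{2/3}$ we have $1+2K/\ell\le3K^{1/3}$, so the stated $R$ makes Eq. 5 at most $\epsilon^2$. The running time follows from Eq. 3. Each term in Eq. 5 is at most $\epsilon^2$, so $p(x)\,\mathrm{err}(x)\le\epsilon\sqrt{p(x)}$, and Lemma 3.1 gives the second item. If $p(x)=0$, then $\hat p$ vanishes on $\mathcal T(x)$ and that item is immediate. The third item follows from Lemma 3.1 and the Cauchy-Schwarz inequality. $\square$

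The second item recovers both conclusions of [4], in expectation, with no condition on rank or on $\gamma$. Eq. 5 is much stronger, because it controls the error relative to $p(x)$. When the mean sentence length is finite, the choice $M=\infty$ covers all sentences with a single value of $R$.

Two qualifications apply. The supremum in Definition 2 lies outside the expectation, so we do not claim that the trees retained in one run approximate the posterior in total variation. Also, the relative error is averaged under the grammar. If sentences of at most $M$ words instead follow a distribution $p'\le Cp$, then Eq. 5 bounds the expected loss by $\sqrt{2C}\,\epsilon$.

### 5.3 Optimality of the Exponent

A *query* fixes any subset of the indices $s,u,v$. It returns the sum of $\kappa_sT_{suv}$ over the remaining indices and, if that sum is positive, an independent sample of them with these weights. The algorithm in Figure 1 accesses $T$ only through such queries, and Eq. 3 bounds their number. We show that its exponent is optimal in this model, even for a parser that knows $\pi$, $Q$ and $\kappa$ and has unlimited computation.

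**Theorem 5.4.** *Let $m=q^3$, with $q$ even and sufficiently large. For every randomized parser that makes at most $m^{4/3}/500$ queries, there is an L-PCFG with $m$ hidden values, $\mathcal O(\log m)$ non-terminals and sentences of length $\mathcal O(\log m)$ on which its expected loss is at least $1/11$.*

*Proof.* Put $D=q^2/2$ and $n=\lceil2\log_2m\rceil$. Divide $[m]$ into $q$ blocks of size $q^2$. For $j\in[n]$ and $\lambda\in[D]$, draw independent uniform permutations $\xi_{j,\lambda}$ and $\zeta_{j,\lambda}$ of $[m]$.

The root is $S_1^b(h^*)$, where $h^*$ is uniform in $[m]$ and $b$ is its parity. The binary rules are

$$S_j^b(h)\to A_j(h)\,S_{j+1}^b(h),\qquad A_j(h)\to B_j(\xi_{j,\lambda}(h))\;C_j(\zeta_{j,\lambda}(h)).$$

The first has probability one, and the second is applied with $\lambda$ uniform in $[D]$. The states $B_j(u)$ and $C_j(u)$ emit the index of the block containing $u$, and $S^b_{n+1}(h)$ emits a fixed word. Every sentence has $M=2n+1$ words, and $\pi$, $Q$ and $\kappa$ do not depend on the permutations. We call the triples $(h,\xi_{j,\lambda}(h),\zeta_{j,\lambda}(h))$, for $h\in[m]$, *layer $\lambda$ of rule $j$*.

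*The exact parser.* Condition on the derivation, including its choices of layers. A given $h\ne h^*$ can produce the $j$th pair of words with probability at most $D/q^2=1/2$, independently for each $j$. So with probability at least $1-m2^{-n}\ge1-1/m$, only $h^*$ is consistent with the sentence. The exact parser then recovers the whole skeletal tree.

*The queries.* A query that fixes no index can be simulated by first drawing $s$ in proportion to $\kappa_s$. Any other query that depends on the permutations concerns one rule $j$, and can be simulated by one of the following:

- Given one coordinate, return the triple with that coordinate in a uniformly random layer. The associated sum is always $1/m$.
- Given two coordinates, return all triples that have them, in all layers.

*A coupling.* Draw uniform *reference* permutations and, independently, $2n$ uniform block indices to form the sentence. Next draw $h^*$, layers $\lambda_j$, and elements $u_j,v_j$ of the two blocks observed at position $j$, all uniformly and independently. Transpose two values of $\xi_{j,\lambda_j}$, if necessary, so that it maps $h^*$ to $u_j$. Do the same for $\zeta_{j,\lambda_j}$ and $v_j$. Each modified permutation is uniform subject to its one constraint. The modified grammar and this derivation therefore have the correct joint distribution.

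In the reference grammar, the probability that some pair of coordinates lies in eight or more triples is at most $3nm^2(D/m)^8=o(1)$. Assume that this does not happen. Fix the reference permutations, the sentence, and the random choices of the parser and of the queries, and run the parser against the reference grammar. Its queries and output are now fixed, while $h^*$, $\lambda_j$, $u_j$ and $v_j$ remain independent and uniform.

Call a reference triple of rule $j$ *touched* if it lies in layer $\lambda_j$ and agrees with $(h^*,u_j,v_j)$ in some coordinate. The modification only exchanges coordinates among touched triples. A given triple is touched with probability at most $(1/D)(3/q^2)=6/q^4$.

The answer to a query of the first kind changes only if the returned triple is touched. The answer to a query of the second kind can change in two ways. Either one of the at most seven returned triples is touched, or the two given coordinates lie in two different triples of layer $\lambda_j$ that are both touched. Different triples of a layer differ in every coordinate. The latter event therefore requires two of $h^*,u_j,v_j$ to take prescribed values, and given $\lambda_j$ it has probability at most $6/q^4$. Each answer thus changes with probability at most $48/q^4$.

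*The loss.* Since $q^4=m^{4/3}$, the real and reference runs differ with probability at most $48/500+o(1)\le1/10$. The reference output is independent of $h^*$. Each of the $n+1$ constituents labeled $S_j^b$ is therefore recovered with probability at most $1/2+1/10$. There are $4n+1$ constituents in all, so the expected accuracy is at most $9/10$. Averaged over the permutations, the expected loss is at least $1/10-1/m\ge1/11$, and some choice of permutations attains this. $\square$

On these grammars, Theorem 5.3 achieves any fixed positive loss with $m^{4/3}(\log m)^{\mathcal O(1)}$ queries. The two bounds match up to logarithmic factors.

## 6 Conclusion

We strengthened the error bound for parsing with tensor decomposition in two stages. For fixed tensors, the error is governed by $\rho m\gamma$ times the mean sentence length, and this is tight. For tensors sampled during parsing, no hypothesis on $\gamma$ is needed, and every L-PCFG can be parsed accurately on average at a cost proportional to $m^{4/3}$. Our results are theoretical, and we have not measured the algorithm on treebank data. The lower bound of $m^{4/3}$ holds in the query model of §5.3, and it remains open whether richer preprocessing allows a cost nearly linear in $m$.
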